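\documentclass[11pt]{article}
\usepackage{amssymb,amsmath}
\newcommand{\E}{\mathsf{E}}
\newcommand{\PP}{\mathsf{P}}
\newcommand{\Ps}{P_{star}}
\newcommand{\qed}{\hfill$\square$\medskip}

\begin{document}

\title{The Price of Threshold Control of Web Robots\\ with Obsolescence of Documents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The robots of a Web search engine bring pages to an indexing engine, and a page that waits too long becomes obsolete. It is convenient to control the robots by thresholds on the queue length, although an optimal strategy also uses the ages of the pages. We determine how much can be lost in this way. We assume Poisson robots that can all be switched on or off at any time, exponential service in order of arrival, and an arbitrary distribution of the obsolescence time. Let $\rho$ be the load when all robots are active. For cost criteria that charge starvation, loss, obsolescence and active robots, the worst-case ratio of the best threshold cost to the optimal cost is $\ln^+\rho+O(1)$, provided that the threshold strategy may use a capacity up to $\ln^+\rho+3$ times larger. If the response time is charged as well, this ratio is of order $1+\rho$. If the capacity $K$ cannot be enlarged, the worst-case ratio is bounded by an absolute constant for $\rho\le1$ and grows exponentially in $K$ for every $\rho>1$.
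\end{abstract}

\section{Introduction}

Talim, Liu, Nain and Coffman \cite{tlnc} model the crawler of a Web search engine as a single server queue with a finite buffer and a controlled number of robots. The controller has to balance starvation of the indexing engine against loss of pages. Avrachenkov, Dudin, Klimenok, Nain and Semenova \cite{adkns} add obsolescence of the waiting pages, more general arrival and service processes, and a richer cost criterion. They stress that real obsolescence times are seldom exponential, and they compute the best strategy defined by thresholds on the queue length.

With non-exponential obsolescence the queue length is not a sufficient description of the system. The authors of \cite{adkns} express the belief that the best threshold strategy is nevertheless optimal or sub-optimal in wider classes, and they leave this unproven. Three questions arise:
\begin{itemize}
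\item[$\bullet$] Do threshold strategies have a guarantee that holds for all obsolescence distributions and all cost coefficients?
\item[$\bullet$] How large can the advantage of an unrestricted strategy be?
\item[$\bullet$] What part does the finite buffer play?
\end{itemize}

In this paper we answer these questions for Poisson robots, exponential service and an arbitrary obsolescence distribution. Unlike \cite{adkns}, we allow all robots to be switched off. The competing strategy may use the whole history, and it may even know when each waiting page will become obsolete. Let $\rho$ be the load generated by all robots together, and let $\ln^+\rho=\max\{\ln\rho,0\}$.

We first show that every strategy can be imitated by a single threshold, in all performance measures at once, if the capacity of the system may be multiplied by $\ln^+\rho+3$ (Theorem 1). The starvation probability grows by at most an absolute constant factor. The obsolescence rate and the number of active robots grow by a factor at most $\ln^+\rho+O(1)$, and the response time by a factor at most $2\rho+1$.

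These guarantees are sharp (Theorem 2). When the capacity may be enlarged, the worst-case cost ratio is $\ln^+\rho+O(1)$ without a charge for the response time, and it is of order $1+\rho$ with this charge.

The additional capacity is essential (Theorem 3). When both strategies have the same capacity $K$, the worst-case ratio is bounded for $\rho\le1$, but it is exponential in $K$ for every $\rho>1$. The exponential gap already occurs in the model of \cite{adkns}, with Erlang obsolescence of high order and many robots, one of which is always active (Corollary 1). Thus the belief mentioned above is false in general. The strategy that wins is simple: it paces the robots by a clock and never looks at the queue.

Our starting point is the stationary distribution of the $M(n)/M/1+GI$ queue, due to Movaghar \cite{mov} and to Brandt and Brandt \cite{bb}. It has been used to optimize stock levels in production systems with perishable items \cite{ijek}, but it does not cover strategies that use ages. We also use the classical balance equation for the virtual waiting time, see \cite{bbh}. Admission control with impatience is solved asymptotically, in heavy traffic, in \cite{wk}.

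The closest guarantees belong to the theory of perishable inventories with periodic review and a fixed lifetime. Constant-factor bounds are proved in \cite{cgsz,cgsyzz} for balancing policies, which use the ages of the items. Asymptotic optimality of base-stock policies, the analogue of threshold strategies, is proved in \cite{bgc}. Particular age-based policies are evaluated in \cite{pgb}. We know of no earlier worst-case comparison of thresholds with all strategies under a bounded delivery rate and general random lifetimes. Pacing is a standard traffic policing device \cite{rath}. Hassin and Ravner \cite{hr} show that a related rule improves on random thinning in an unobservable $M/M/1$ queue, whereas here pacing is compared with strategies that do observe the queue.

Section 2 describes the model. Section 3 collects the formulae for queue-length strategies. Sections 4 and 5 contain estimates valid for an arbitrary strategy, and Section 6 derives the guarantee from them. Its sharpness is proved in Section 7. Section 8 treats the fixed buffer. Section 9 gives numerical values of the bounds, and Section 10 lists what remains open.

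\section{Mathematical Model}

A single server processes pages in order of arrival. Service times are exponential with mean $1$. The system holds at most $K<\infty$ pages, including the one in service. We call $K$ the capacity. A page delivered to a full system is lost. Each of $N$ robots, while active, delivers pages in a Poisson stream of rate $\rho/N$.

On delivery, each page receives an independent obsolescence time $L\in(0,\infty]$. It leaves the buffer if its service has not begun within time $L$. The distribution of $L$ is arbitrary, and we put
$$G(x)=\PP\{L\le x\},\qquad \bar G=1-G,\qquad H(x)=\int_0^x\bar G(y)\,dy.$$
The function $H$ is concave, $x\bar G(x)\le H(x)\le x$, and $H(x)/x$ is non-increasing.

A \emph{strategy} chooses, at every moment, the number of active robots in $\{0,\dots,N\}$. It may use randomization and the whole history, in which we include the obsolescence times of the pages already delivered. It does not know future deliveries or future service completions.

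We consider strategies under which the system is regenerative with a finite mean cycle, and $\PP,\E$ refer to the stationary regime. This is no real restriction. Any strategy can be run from the empty state for a time $t$, followed by switching the robots off until the system empties, and then restarted. The resulting regenerative strategy reproduces the expected averages over $[0,t]$ up to $O(1/t)$.

We use the cost criterion of \cite{adkns},
\begin{equation}\label{J}
J=c_{loss}\,\omega_{loss}+c_{obs}\,\omega+a\bar V+c_{rob}N_{act}+c_{star}\Ps ,
\end{equation}
with non-negative coefficients. Here $\omega_{loss}$ and $\omega$ are the mean numbers of pages per unit time that are lost and that become obsolete. Further, $\bar V$ is the mean sojourn time of the served pages (the response time), $N_{act}$ is the mean number of active robots, and $\Ps$ is the probability that the system is empty. If no page is ever served, we set $\bar V=1$. The rate $A$ of accepted pages satisfies
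\begin{equation}\label{flow}
A=1-\Ps+\omega\le\rho,\qquad N_{act}\ge NA/\rho ,
\end{equation}
and the last relation is an equality if no page is lost.

Let $Q_t$ be the number of pages in the system. A \emph{queue-length strategy} makes the number of active robots a function of $Q_t$. This class contains the multi-threshold strategies of \cite{adkns}. The \emph{threshold} $S\ge0$ is the strategy that activates all robots when $Q_t<S$ and none otherwise. It needs capacity $S$ and loses no pages. Its measures are denoted by $\Ps(S)$, $\omega(S)$, and so on.

Consider the ratio of the infimum of $J$ over queue-length strategies to the cost $J>0$ of an arbitrary strategy. We define three prices as suprema of this ratio over $N$, $G$, the cost coefficients and the competing strategy:
\begin{itemize}
\item[$\bullet$] $\Pi(\rho)$, when each of the two strategies may have any finite capacity;
\item[$\bullet$] $\Pi_0(\rho)$, the same with $a=0$;
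\item[$\bullet$] $\Pi(\rho,K)$, when both strategies have capacity $K$.
\end{itemize}
All our upper bounds are obtained with a single threshold.

Throughout, $\ell=\ln^+\rho$, and $C,C_1,C_2,\dots$ are absolute constants. The value of $C$ may change from line to line. By $T_k$ we denote an Erlang variable with density $g_k(x)=x^{k-1}e^{-x}/(k-1)!$, and $T_0=0$. We use the fact \cite[Lemma 5.4]{lv} that a variable $X$ with a log-concave density satisfies
\begin{equation}\label{lc}
\PP\{X\ge \E X\}\ge 1/e,\qquad \PP\{X\le \E X\}\ge 1/e .
\end{equation}

\section{Stationary Distribution under Queue-Length Strategies}

Let $V_t$ be the virtual waiting time, i.e., the time until all pages present at $t$ have left. Put $F_0=1$ and, for $k\ge1$,
$$F_k=\int_0^\infty\frac{H(x)^{k-1}}{(k-1)!}\,e^{-x}dx,\qquad
v_k(x)=\frac{H(x)^{k-1}e^{-x}}{(k-1)!\,F_k},\qquad \mu_k=\frac{F_{k-1}}{F_k}.$$
Let $X_k$ have density $v_k$, and let $t_k=\rho^kF_k=\prod_{i=1}^k(\rho/\mu_i)$.

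The following result is known \cite{mov,bb}. If pages are accepted at rate $\lambda_i$ whenever $Q=i$, then
\begin{equation}\label{pf}
\PP\{Q=k\}=\Ps\,t_k\prod_{i=0}^{k-1}\frac{\lambda_i}{\rho},
\end{equation}
and the conditional density of $V$ given $Q=k\ge1$ is $v_k$. In particular, $\Ps(S)=1/Z_S$, where
\begin{equation}\label{Z}
Z_S=\sum_{k=0}^St_k=1+\rho\int_0^\infty e_S(\rho H(x))\,e^{-x}dx,\qquad e_S(u)=\sum_{k<S}\frac{u^k}{k!}.
\end{equation}
We need some elementary consequences.

\medskip
{\it Lemma 1.} (a) The density $v_k$ is log-concave, $v_k/g_k$ is non-increasing, and
\begin{equation}\label{mom}
\E\bar G(X_k)=1/\mu_{k+1},\qquad \E H(X_k)=k/\mu_{k+1}.
\end{equation}
The sequences $\mu_k$ and $k/\mu_{k+1}$ are non-decreasing, and $\mu_1=1$.

(b) Under the threshold $S$, the measures $A$, $\omega$, $\bar V$ and $\E V$ are non-decreasing in $S$. For $S\ge1$,
$$A(S)=\frac{\rho Z_{S-1}}{Z_S}\le\mu_S,\quad \omega(S)\le\mu_S-1,\quad \bar V(S)\le S,\quad \frac{t_S}{Z_S}\le(\rho-1)^++\frac1S .$$

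(c) For a queue-length strategy with capacity $K$, the vector $(\Ps,\omega,\E V)$ is a convex combination of the corresponding vectors of the thresholds $0,\dots,K$.

\medskip
Proof. (a) The first two claims follow from the concavity of $H$. The second identity in (\ref{mom}) is immediate, and the first follows by integration by parts. Since $v_{k+1}/v_k$ is proportional to $H$, the variables $X_k$ increase stochastically in $k$. Hence (\ref{mom}) gives both monotonicity statements.

(b) By (\ref{pf}) and (\ref{flow}), $A=\E[\mu_Q;Q\ge1]$ and $\omega=\E[\mu_Q-1;Q\ge1]$. Also $\bar V=\E[V\mid V>0]$, as shown for all strategies in Lemma 2(b) below. The distribution of $Q$, and its distribution given $Q\ge1$, increase stochastically in $S$. Together with $\E X_k\le\E T_k=k$, this gives the monotonicity and the first three bounds. For the last bound, use $t_{S-j}\ge\rho^{-j}t_S$ and $\sum_{j=1}^S\rho^{-j}\ge S/(1+S(\rho-1)^+)$.

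(c) The products $d_k=\prod_{i<k}(\lambda_i/\rho)$ are non-increasing, and $d_{K+1}=0$. Hence the distribution of $(Q,V)$ is the mixture of the threshold distributions with weights $\Ps(d_S-d_{S+1})Z_S$. The three measures are linear in this distribution. \qed

\section{Performance Measures under an Arbitrary Strategy}

Fix an arbitrary strategy, and let $\lambda_t\in[0,\rho]$ be the intensity of accepted pages at time $t$. We use two equivalent descriptions of service.

In the first, each page brings its own service time, hidden from the controller. Then $V_t$ decreases at unit rate while positive, and it jumps by an exponential amount when an accepted page has $L>V_{t-}$.

In the second, the page in service leaves at the next point of a Poisson process $\mathcal N$ of rate $1$, whose future is independent of the history. It follows that
\begin{equation}\label{dom}
\text{given the history, $V$ is stochastically smaller than $T_Q$.}
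\end{equation}
Let $W_t$ be the age of the oldest waiting page, with $W_t=0$ if no page waits.

\medskip
{\it Lemma 2.} (a) For every $i\ge0$ we have $\PP\{Q=i\}\le\rho^i\Ps$ and
$$\E[\rho-\lambda;\,Q\le i]\ge(\rho-1)\PP\{Q\le i\}-\PP\{Q=i+1\}-\omega .$$

(b) On $(0,\infty)$ the variable $V$ has a density $f\le1$, and $\bar V=\E[V\mid V>0]$ if $\Ps<1$. If $\bar G\le\hat h\le1$ and $\hat H(x)=\int_0^x\hat h$, then for all $x>0$
\begin{equation}\label{bal}
f(x)e^{x-\rho\hat H(x)}+\E\bigl[(\rho-\lambda)\hat h(V)e^{V-\rho\hat H(V)};\,V\le x\bigr]\le\rho\Ps .
\end{equation}

(c) $\E G(W)\le\omega$.

(d) Let $X_k$ be independent of the system, and let $\mathcal E_k=\{W\le X_k\}$. Then
$$1-\PP(\mathcal E_k)\le \frac{A}{\mu_{k+1}},\qquad \E[(Q-1)^+;\mathcal E_k]\le\frac{kA}{\mu_{k+1}},\qquad \PP\{Q\ge k+1\}\le\frac{2A}{\mu_{k+1}} .$$

\medskip
Proof. (a) Balance between the levels $k$ and $k+1$ gives $\E[\lambda;Q=k]=\PP\{Q=k+1\}+\omega_{k+1}$, where $\omega_{k+1}$ is the rate of obsolescences occurring at level $k+1$. Thus $\PP\{Q=k+1\}\le\rho\PP\{Q=k\}$. Summation of the balance over $k\le i$ gives the second inequality.

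(b) Let $\nu(dy)=\E[\lambda;V\in dy]$. Equating the rates at which $V$ crosses the level $x$ in the two directions, we get
$$f(x)=\int_{[0,x]}e^{-(x-y)}\bar G(y)\,\nu(dy).$$
The total mass of $\bar G\nu$ is the throughput $1-\Ps$. So $f\le1$, and $f/(1-\Ps)$ is the density of the sojourn time of a served page.

Put $\nu'(dy)=\E[\rho-\lambda;V\in dy]$ and $\psi(x)=f(x)e^x$. Then $\psi(0+)=\rho\Ps-\nu'(\{0\})$, and on $(0,\infty)$
$$d\psi=\bar Ge^x\,\nu(dx)\le\hat he^x\,\nu(dx)=\rho\hat h\psi\,dx-\hat he^x\,\nu'(dx).$$
Multiplying by $e^{-\rho\hat H}$ and integrating, we obtain (\ref{bal}).

(c) A waiting page enters service at a point of $\mathcal N$, and its waiting time is then $W$. Poisson points see time averages, so the distribution of $W$ on $(0,\infty)$ is $\bar G(y)\nu(dy)$. Hence $\E G(W)\le\int G\,d\nu=\omega$.

(d) The same formula gives $\PP\{W>x\}\le A\bar G(x)$. A page spends at most $\min\{L,x\}$ time units waiting at an age not exceeding $x$. By Little's formula, $\E[(Q-1)^+;W\le x]\le AH(x)$. Put $x=X_k$ and use (\ref{mom}). The third bound follows from the first two by Markov's inequality. \qed

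The next lemma shows when a threshold starves the server about as rarely as the given strategy does.

\medskip
{\it Lemma 3.} Let $y>0$, $S\ge1$ and $u=\min\{\rho y,\ y+\ln^+(1/(\rho\Ps))\}$. Then
$$\Ps(S)\le\frac{\Ps}{\PP\{V\le y\}\,\PP\{T_S>u\}} .$$
If $u\le S+c$ with $c\ge0$, then $\PP\{T_S>u\}\ge e^{-1-c}$.

\medskip
Proof. Let $\varphi(x)=f(x)e^x/(\rho\Ps)$. Inequality (\ref{bal}) with $\hat h=\bar G$ gives $\varphi\le e^{\rho H}$, and $f\le1$ gives $\varphi(x)\le e^x/(\rho\Ps)$. Hence for $x\le y$ we have $\varphi(x)\le e^{w}$, where $w=\min\{\rho H(x),u\}$. Therefore
$$e_S(\rho H(x))\ge e_S(w)=e^w\,\PP\{T_S>w\}\ge\varphi(x)\,\PP\{T_S>u\}.$$
Substitution in (\ref{Z}) yields $Z_S\ge\PP\{T_S>u\}\PP\{V\le y\}/\Ps$. The last claim follows from (\ref{lc}), because the hazard rate of $T_S$ is at most $1$. \qed

{\it Lemma 4.} Let $\Ps\le1/4$. There are thresholds $S_1,S_2,S_3\ge1$ such that $\Ps(S_i)\le C\Ps$ and
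$$S_1\le(2\rho+1)\bar V,\qquad S_2\le(\ell+3)\,\E Q,\qquad A(S_3)\le(\ell+4)A .$$

Proof. Note that $\rho$, $A$ and $\E Q$ are at least $3/4$, and that $\bar V\ge1$. For $S_1=\lceil2\rho\bar V\rceil$, apply Lemma 3 with $y=2\bar V$. Here $\PP\{V\le y\}\ge1/2$ and $u\le S_1$.

Now let $\mathcal E$ be an event determined by the history and by independent randomization, with $\PP(\mathcal E)\ge1/2$. Put $q=\E[(Q-1)^+\mid\mathcal E]$. We claim that
\begin{equation}\label{gen}
\Ps(S)\le4e^7\Ps\quad\text{whenever}\quad S\ge\max\{1,(\ell+3)q-1\}.
\end{equation}
Take $y=2(1+q)$. By (\ref{dom}) and Markov's inequality, $\PP\{V\le y\}\ge1/4$. With $\rho_1=\max\{\rho,1\}$, Lemma 2(a) and Jensen's inequality give
$$2\Ps\ge\E(2\rho_1)^{-Q}\ge\tfrac12(2\rho_1)^{-1-q}.$$
So $1/(\rho\Ps)\le11(2\rho_1)^q$ and $u\le5+(\ell+3)q\le S+6$. Lemma 3 proves (\ref{gen}).

If $\mathcal E$ is the sure event, (\ref{gen}) shows that $S_2=\max\{1,\lfloor(\ell+3)q\rfloor\}$ has the required properties.

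If $\mu_S\le(\ell+4)A$ for all $S$, take $S_3=S_1$. Otherwise let $S_3$ be the largest $S$ with this property, and take $\mathcal E=\mathcal E_{S_3}$. By Lemma 2(d), $\PP(\mathcal E)\ge1-1/(\ell+4)$ and $q\le S_3/(\ell+3)$, so (\ref{gen}) applies. In both cases $A(S_3)\le\mu_{S_3}\le(\ell+4)A$. \qed

\section{Obsolescence Rate}

Lemma 4 does not control the obsolescence rate when this rate is small, and it may be exponentially small in the queue length. Under a queue-length strategy, pages become obsolete at the average rate $\mu_n-1$ when $Q=n$. We now show that no choice of the ages can improve on this by more than a constant factor.

\medskip
{\it Lemma 5.} If $n\ge1$ and $\PP\{Q\ge n\}\ge1/2$, then $\mu_n-1\le C\omega$.

\medskip
Proof. We may assume that $m=n-1\ge1$. By Lemma 2(d), $\mu_n\le4A\le4(1+\omega)$. This settles the case $\omega\ge1$. Otherwise $\mu_n\le8$, and it suffices to prove that $p_m\le C\omega$, where
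$$p_k=1-1/\mu_{k+1}=\E G(X_k).$$

{\it Step 1: an upper bound for $p_k$.} We show that for $x\ge k\ge1$
\begin{equation}\label{pk}
p_k\le\E G(\min\{T_k,x\})+e\,g_k(x).
\end{equation}
Since $X_k$ is stochastically smaller than $T_k$, it is enough to bound $\E[G(X_k)-G(x);X_k>x]$ by $e\,g_k(x)$. This is trivial if $\bar G(x)=0$. Otherwise $H(y)\ge x\bar G(x)$ for $y>x$, so for almost all such $y$
$$-\frac{v_k'(y)}{v_k(y)}=1-\frac{(k-1)\bar G(y)}{H(y)}\ge1-\frac{\bar G(y)}{\bar G(x)}\ge G(y)-G(x).$$
Hence the expectation in question is at most $v_k(x)$. As $v_k/g_k$ is non-increasing, $v_k(x)\PP\{T_k\le x\}\le g_k(x)$. Now (\ref{lc}) gives (\ref{pk}).

{\it Step 2: slow service produces old pages.} For $x>0$, let $Y_t=m-\mathcal N(t,t+x]$, and let $O_t$ be the number of obsolescences in $(t,t+x]$. If $Q_t\ge n$ and $Y_t>O_t$, then one of the pages waiting at $t$ is still waiting at $t+x$. Thus
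\begin{equation}\label{old}
\PP\{W\ge x\}\ge\PP\{Q_0\ge n,\ Y_0>O_0\}.
\end{equation}

{\it Step 3: a first estimate.} We show that
\begin{equation}\label{rough}
p_m\le12\omega+C/\sqrt m .
\end{equation}
Let $k=\lfloor m-8\omega m-3\sqrt m\rfloor$, so that $(m-k)/m\le8\omega+4/\sqrt m$. If $k\le0$, then (\ref{rough}) is trivial. Otherwise take $x=k$. By the inequalities of Chebyshev and Markov,
$$\PP\{\mathcal N(0,k]\ge k+3\sqrt m\}\le1/9,\qquad \PP\{O_0>8\omega m\}\le1/8.$$
So (\ref{old}) gives $\PP\{W\ge k\}\ge1/4$, and Lemma 2(c) gives $G(k)\le4\omega$. By (\ref{pk}), $p_k\le4\omega+C/\sqrt k$. Lemma 1(a) implies $k(1-p_k)\le m(1-p_m)$, that is, $p_m\le(m-k)/m+(k/m)p_k$. This proves (\ref{rough}).

{\it Step 4: the duration of a slow period.} Fix $x\ge m$ and put
$$r=\frac{m-1}x,\qquad g=\PP\{Y_0=1\}=g_m(x),\qquad \tau=\PP\{Y_0\ge1\}=\PP\{T_m>x\},$$
$$M=\tau/g,\qquad R_t=\int_t^{t+x}{\bf 1}\{Y_s\ge1\}\,ds.$$
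We claim that
\begin{equation}\label{cluster}
\E[R_0;\,Y_0\ge1]\le C_1M^2\tau .
\end{equation}
For $l\ge0$ we have
\begin{equation}\label{poi}
\PP\{Y_0=1+l\}=g\prod_{i=0}^{l-1}(r-i/x)^+\le gr^l .
\end{equation}
Let $d=\min\{1/(1-r),\sqrt x\}$. For $l\le d/2$ the product is at least $1-l(1-r)-l^2/(2x)\ge3/8$. Hence $M\ge3d/16$. If $d=\sqrt x$, then (\ref{cluster}) follows from $R_0\le x$.

Let $d=1/(1-r)$ and $z=\sqrt r$. Given $Y_0=1+l$, the variable $\mathcal N(s,s+x]$ with $s\le x$ is the sum of a binomial variable with parameters $(m-1-l,\,1-s/x)$ and an independent Poisson variable with mean $s$. By Chernoff's bound, the conditional probability of $Y_s\ge1$ is at most
$$z^{-l}\Bigl(1+\frac{(1-z)s}{zx}\Bigr)^{m-1-l}e^{-(1-z)s}\le z^{-l}e^{-(1-z)^2s}.$$
(If $m=1$, only $l=0$ occurs and the probability is $e^{-s}$, so the final bound still holds.) Summing with the weights (\ref{poi}) and integrating over $s$, we get
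$$\E[R_0;Y_0\ge1]\le g(1-z)^{-3}\le8gd^3\le C_1gM^3,$$
which is (\ref{cluster}).

{\it Step 5: rare obsolescences cannot prevent long waits.} Let $C_2=128C_1$. We show that
\begin{equation}\label{tail}
\PP\{W\ge x\}\ge\tfrac1{16}\PP\{T_m>x\}\quad\text{if } x\ge m \text{ and } g_m(x)\ge C_2\omega .
\end{equation}
Put $j=\lfloor M/2\rfloor+1$, and call a time $t$ \emph{good} if $Y_t\ge j$ and $R_t\le4C_1M^2$. By (\ref{poi}), $\PP\{Y_0\ge j\}\ge\tau-(j-1)g\ge\tau/2$. By (\ref{cluster}) and Markov's inequality, $0$ is good with probability at least $\tau/4$. This event depends only on the future of $\mathcal N$, so
$$\PP\{Q_0\ge n,\ 0\text{ is good}\}\ge\tau/8 .$$

In any interval of length $x$, the good times have Lebesgue measure at most $4C_1M^2$. Indeed, those that follow a good time $t$ of the interval have measure at most $R_t$, and $t$ can be taken arbitrarily close to their infimum. An obsolescence at time $s$ is counted in $O_t$ only for $t\in[s-x,s)$. By stationarity, $\E[O_0;\,0\text{ is good}]\le4C_1M^2\omega$. Therefore
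$$\PP\{O_0\ge j,\ 0\text{ is good}\}\le8C_1M\omega=8C_1\tau\omega/g\le\tau/16 .$$
Now (\ref{old}) gives (\ref{tail}).

{\it Step 6: conclusion.} If $g_m(m)\le C_2\omega$, then $1/\sqrt m\le C\omega$ by Stirling's formula, and (\ref{rough}) finishes the proof. Otherwise, since $g_m$ decreases on $[m,\infty)$, choose $x^*>m$ with $g_m(x^*)=C_2\omega$. (If $\omega=0$, let $x^*\to\infty$ in what follows.) We have $\PP\{T_m\ge x\}\le16e\,\PP\{W\ge x\}$ for all $x\le x^*$. For $x\ge m$ this follows from (\ref{tail}), and for $x<m$ from (\ref{tail}) at the point $m$ together with (\ref{lc}). Integrating with respect to $dG(x)$ and using Lemma 2(c), we get
$$\E G(\min\{T_m,x^*\})\le16e\,\E G(W)\le16e\,\omega .$$
By (\ref{pk}), $p_m\le e(16+C_2)\omega$. \qed

\section{Approximation of an Arbitrary Strategy by a Threshold}

{\it Lemma 6.} Let $\Ps\le1/4$ and $\omega\le\ell+4$. There is a threshold $S_4\ge1$ with $\Ps(S_4)\le C\Ps$ and $\omega(S_4)\le C\omega$.

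\medskip
Proof. Let $n\ge1$ be a median of $Q$, and put $p=\max\{\omega,\mu_n-1\}$. By Lemma 5 and Lemma 2(a),
\begin{equation}\label{med}
p\le C_3\omega,\qquad \frac1{\Ps}\le2\sum_{k=0}^n\rho^k .
\end{equation}
It suffices to find $S$ with $1/\Ps\le CZ_S$ and $\omega(S)\le Cp$. Fix an absolute constant $\rho_0\ge e^2$ such that $1+10C_3(\ln\rho+4)\le\sqrt\rho$ for all $\rho\ge\rho_0$. Put $\varepsilon=1/(150\rho_0^2)$ and $\delta=\rho-1$.

{\it Case 1: $n(\mu_n-1)\le1$.} Then $t_k\ge\rho^k/e$ for $k\le n$, and $\omega(n)\le p$. Take $S=n$.

In the remaining cases $n\ge2$ and $n\bar p>1$, where $\bar p=\min\{p,1\}$. By Lemma 1(a), $\mu_S\le\mu_n(S-1)/(n-1)$ for $S\ge n$. Hence, for every $c\ge1$,
\begin{equation}\label{slope}
\mu_S\le(1+p)(1+2c\bar p)\le1+5cp\qquad\text{if } S\le n+cn\bar p .
\end{equation}

{\it Case 2: $\rho\ge\rho_0$.} Take $S=n+\lceil n\bar p\rceil$. By (\ref{slope}) and the choice of $\rho_0$, we have $\mu_S\le1+10p\le\sqrt\rho$. In particular, $\omega(S)\le10p$ and $\rho^{\bar p/2}\ge1+p$. Thus
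$$Z_S\ge t_S\ge\rho^n(1+p)^{-n}\rho^{n\bar p/2}\ge\rho^n,$$
while $1/\Ps\le4\rho^n$ by (\ref{med}).

{\it Case 3: $\rho<\rho_0$ and $p\ge\varepsilon\delta$.} By (\ref{flow}) and Lemma 1(b), for every $S\ge n$,
$$\omega(S)\le\rho-1+\Ps(n)=\omega(n)+\rho\,t_n/Z_n\le p+\rho_0(\delta^++1/n)\le Cp .$$
By monotonicity this bound holds for all $S$. Take $S=S_1$ from Lemma 4.

{\it Case 4: $\rho<\rho_0$ and $1/n<p<\varepsilon\delta$.} Here the second bound in (\ref{med}) is too crude. We must use the fact that obsolescence increases the starvation of the given strategy too.

Let $k=\lfloor(n-1)/\mu_n\rfloor$. Then $n-k\le2+pn\le3pn$, so $k\ge1$. By (\ref{mom}), $\E X_{n-1}\ge\E H(X_{n-1})\ge k$. By (\ref{lc}), $G(k)\le e\,\E G(X_{n-1})\le3p$. Put
$$\gamma=\bar G(k)\ge1-3p,\qquad h=H(k)-\gamma k\in[0,3pk],\qquad s=\rho\gamma\in[1,\rho].$$
Apply (\ref{bal}) with $\hat h=\max\{\bar G,\gamma\}$, for which $\hat H(x)\le h+\gamma x$, and let $x\to\infty$. Using (\ref{dom}), we get
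$$\rho\Ps\ge\gamma e^{-\rho h}\,\E[(\rho-\lambda)e^{-(s-1)V}]\ge\gamma e^{-\rho h}\,\E[(\rho-\lambda)s^{-Q}].$$
Some integer $i\in[n,n+8/\delta]$ has $\PP\{Q=i+1\}\le\delta/8$. For this $i$, Lemma 2(a) and $\omega\le\delta/8$ give $\E[\rho-\lambda;Q\le i]\ge\delta/4$. Since $s^i\le e^8s^n$, it follows that
\begin{equation}\label{fine}
1/\Ps\le C\delta^{-1}e^{\rho h}s^n .
\end{equation}

On the other hand, by (\ref{lc}) and the monotonicity of $H(x)/x$,
$$t_k=\rho^k\,\E\Bigl(\frac{H(T_k)}{T_k}\Bigr)^{k-1}\ge\frac{\rho^k}e\Bigl(\gamma+\frac hk\Bigr)^k\ge\frac{s^k}{e}\Bigl(1+\frac hk\Bigr)^k\ge s^ke^{h-h^2/k-1}.$$
Consequently
$$e^{\rho h}s^n\le t_k\exp\{1+\delta h+h^2/k+\delta(n-k)\}\le t_k\,e^{1+7\delta pn}.$$
Take $S=n+\lceil14\rho_0pn\rceil$. By (\ref{slope}), $\mu_S\le1+75\rho_0p\le1+\delta/(2\rho_0)\le\sqrt\rho$. So $\omega(S)\le Cp$, and $\rho/\mu_j\ge\sqrt\rho\ge e^{\delta/(2\rho_0)}$ for $j\le S$. This gives $t_S\ge t_ke^{7\delta pn}$. Finally, $Z_S\ge t_S/(2\delta)$ by Lemma 1(b), because $1/S<\delta$. Combining these bounds with (\ref{fine}), we obtain $1/\Ps\le CZ_S$. \qed

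{\it Theorem 1.} There is an absolute constant $C$ with the following property. In the model of Section 2, for every $\rho$, $N$, $G$, $K$ and every strategy, there is a threshold
$$S\le(\ln^+\rho+3)\,\E Q\le(\ln^+\rho+3)K$$
which, given capacity $S$, loses no pages and satisfies simultaneously
$$\Ps(S)\le C\Ps,\qquad \omega(S)\le(\ln^+\rho+C)\,\omega,$$
$$N_{act}(S)\le(\ln^+\rho+4)N_{act},\qquad \bar V(S)\le(2\rho+1)\bar V .$$
If at most $80\%$ of the accepted pages become obsolete under the given strategy, then moreover $\omega(S)\le C\omega$.

\medskip
Proof. If $\Ps>1/4$, take $S=0$. Otherwise take $S_1,S_2,S_3$ from Lemma 4. If $\omega\le\ell+4$, take $S_4$ from Lemma 6. If $\omega>\ell+4$, put $S_4=S_3$. In that case
$$\omega(S_4)\le A(S_3)\le(\ell+4)(1+\omega)\le(\ell+5)\omega .$$
Let $S=\min_iS_i$. Since $S$ is one of the $S_i$, we have $\Ps(S)\le C\Ps$. The other bounds follow from Lemma 1(b) and (\ref{flow}). Finally, $\omega\le0.8A$ implies $\omega\le4$, so that Lemma 6 applies. \qed

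The threshold in Theorem 1 does not depend on the cost coefficients. The theorem therefore also covers the multi-criteria formulation of the problem.

\section{Price of Threshold Control}

Let $\rho>1$ and put
$$\beta=\frac{\rho-1}{\ln\rho},\qquad 1<\beta\le\frac{\rho+1}2 .$$
For an integer $b\ge1$, the \emph{paced strategy} divides time into slots of length $\theta=b/\beta$. All robots are activated at the start of each slot. Once they have delivered $b$ pages in the slot, they are switched off for the rest of it. Thus $A\le\beta$.

If $L\le D'$, the waiting pages come from at most $D'/\theta+2$ slots. So no page is lost when
\begin{equation}\label{cap}
K\ge\beta D'+2b+1 .
\end{equation}
The system regenerates whenever it is empty at the start of a slot. The cycle has a geometric tail, because a slot with no deliveries and at least $K$ points of $\mathcal N$ empties the system.

\medskip
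{\it Lemma 7.} For every $s\in(1,\rho)$ there is $b$ with the following property. If $D\le L\le D'$ and (\ref{cap}) holds, then the paced strategy has $\Ps\le2e^{(s-1)(2\theta-D)}$.

\medskip
Proof. The numbers of pages delivered in different slots are independent, and they are independent of $\mathcal N$. Each is distributed as $\xi$, the minimum of $b$ and a Poisson variable with mean $\rho\theta$. We have
$$\E s^{-\xi}\le e^{-\theta\beta\ln s}+e^{-\theta\rho(s-1)/s}.$$
Both $\beta\ln s$ and $\rho(s-1)/s$ exceed $s-1$, the former because $(s-1)/\ln s$ is increasing. So we can fix $b$ with $\E s^{-\xi}\le\frac12e^{-(s-1)\theta}$.

Start from the empty state, and suppose that the system is empty at time $t$. Let $t'$ be the last time before $t$ at which a delivered page found $V\ge D$. Then $t\ge t'+D$. Every page delivered in $(t',t]$ was served, and its service ended in $(t'+D,t]$. Let $i$ be the number of complete slots in $(t',t]$, so that $t-t'\le(i+2)\theta$. Then the last $i$ complete slots brought no more pages than $\mathcal N$ has points in the last $(i+2)\theta-D$ time units. For fixed $i$, Chernoff's bound shows that this has probability at most
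$$(\E s^{-\xi})^i\,e^{(s-1)((i+2)\theta-D)}\le2^{-i}e^{(s-1)(2\theta-D)} .$$
Now sum over $i$. If there is no such $t'$, all pages delivered up to $t$ were served by time $t$. By the same estimate with $D=0$, the probability of this tends to $0$ as $t\to\infty$. \qed

For thresholds, (\ref{Z}) and the inequality $e_S(u)\le w^Se^{u/w}$, valid for $w\ge1$, give
\begin{equation}\label{Zup}
Z_S\le1+\rho w^S\int_0^\infty e^{\rho H(x)/w-x}dx .
\end{equation}
In particular, if $L\equiv D$ and $1<\alpha<\rho$, the choice $w=\rho/\alpha$ gives
\begin{equation}\label{Zdet}
Z_S\le1+\rho(D+1)(\rho/\alpha)^Se^{(\alpha-1)D}.
\end{equation}

{\it Theorem 2.} For all $\rho>0$,
$$\Pi_0(\rho)\le\ln^+\rho+C,\qquad \Pi(\rho)\le2\rho+C .$$
Conversely, for $\rho>1$,
$$\Pi_0(\rho)\ge\frac{\rho-1}{\beta-1}=\frac{(\rho-1)\ln\rho}{\rho-1-\ln\rho}\ge\max\{2,\ln\rho\},$$
and $\Pi(\rho)\ge\rho/12$ for $\rho\ge e^4$.

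\medskip
Proof. The upper bounds follow from Theorem 1. In the examples below $\rho$ is fixed, $D\to\infty$, and the cost coefficients not mentioned are zero.

{\it Lower bound for $\Pi_0$.} Let $L\equiv D$. Fix $\alpha\in(1,\rho)$, and choose $s',s$ with $\alpha\ln(\rho/\alpha)+\alpha<s'<s<\rho$. Put $c_{obs}=1$ and $c_{star}=e^{(s'-1)D}$. By (\ref{flow}) and Lemma 7, the paced strategy has $J\le\beta-1+o(1)$.

Let $S_0=\lfloor\alpha D\rfloor$. By (\ref{Zdet}), $c_{star}/Z_{S_0}\to\infty$, so the cost of the thresholds $S\le S_0$ tends to infinity uniformly. The thresholds $S\ge S_0$ have $J\ge\omega(S_0)\ge A(S_0)-1$.

We check that $A(S_0)\ge\alpha-o(1)$. If $A(S_0)<\alpha$, then Lemma 1(b) gives $Z_{k-1}/Z_k<\alpha/\rho$ for all $k\le S_0$. Under the threshold $S_0$ we then have $\PP\{Q\le S_0-j\}\le(\alpha/\rho)^j$, so $\E Q=S_0-O(1)$. Little's formula gives $\E Q-1\le A(S_0)D$, and the claim follows.

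By Lemma 1(c), every queue-length strategy has $J\ge\alpha-1-o(1)$. It remains to let $\alpha\uparrow\rho$.

{\it Lower bound for $\Pi$.} Let $L=D'$ with probability $4/\rho$, and $L=D$ otherwise. The value $D'>D$ is chosen below. Put $a=1$, $c_{star}=e^{0.8\rho D}$ and $S_0=\lfloor\rho D/3\rfloor$. Since $\rho H(x)\le\rho D+4x$, inequality (\ref{Zup}) with $w=5$ gives $Z_{S_0}=O(e^{0.75\rho D})$. So the thresholds $S\le S_0$ have an exponentially large starvation cost.

If $D'=\infty$, then $\mu_k\le\rho/4$ by (\ref{mom}). Hence $t_k\ge4t_{k-1}$, and $\E Q\ge S_0-1$ under the threshold $S_0$. Also $\rho D+4\E X_k\ge\rho\,\E H(X_k)\ge4k$. Thus this threshold has $\E V\ge S_0-1-\rho D/4$. By dominated convergence, we can choose a finite $D'$ for which it has $\E V\ge\rho D/12-3$. Since $\bar V\ge\E V$, Lemma 1(b,c) shows that for large $D$ every queue-length strategy has $J\ge\rho D/12-3$.

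Now take the paced strategy with $s=1+0.9\rho$. Its starvation cost tends to $0$ by Lemma 7. Suppose that $V_t>D$, and let $t'$ be the last time at which $V$ jumped over the level $D$. In $(t',t]$ only pages with $L=D'$ add work. If $(t',t]$ contains $i$ complete slots, then
$$V_t-D\le\zeta_i+\sum_{j=1}^i(\eta_j-\theta).$$
Here $\eta_j$ is the total service time of the pages with $L=D'$ in the $j$th last complete slot. The term $\zeta_i$ is the total service time of the at most $2b$ pages in the current slot and in the $(i+1)$th last complete slot.

The $\eta_j$ are independent and identically distributed, and $\E\eta_j\le4\beta\theta/\rho<\theta$ because $\ln\rho\ge4$. The variables $\eta_j$ and $\zeta_i$ have exponential moments bounded independently of $D$, $D'$ and $t$. So the mean of the positive part of the right-hand side decreases geometrically in $i$. Summing over $i$, we get $\E V\le D+O(1)$. Hence the paced strategy has $J\le D+O(1)$. \qed

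\section{Case of the Fixed Buffer}

{\it Theorem 3.} If $\rho\le1$, then $\Pi(\rho,K)\le C$ for all $K$. If $\rho>1$ and $\beta=(\rho-1)/\ln\rho$, then
$$1<\beta e^{1/\beta-1}\le\liminf_{K\to\infty}\Pi(\rho,K)^{1/K}\le\limsup_{K\to\infty}\Pi(\rho,K)^{1/K}\le\frac{\rho}{1+\ln\rho}.$$
The lower bound holds already for the criterion $J=\Ps$ and a constant obsolescence time depending on $K$.

\medskip
Proof. For the upper bounds use the threshold $\min\{S,K\}$, where $S$ is given by Theorem 1. By Lemma 1(b), only $\Ps(K)$ has to be estimated. Apply Lemma 3 with $y=K$. By (\ref{dom}) and (\ref{lc}), $\PP\{V\le K\}\ge1/e$.

If $\rho\le1$, then $u\le K$ and $\Ps(K)\le e^2\Ps$. If $\rho>1$, then $1/\Ps\le(K+1)\rho^K$ by Lemma 2(a). So $u\le u'=K(1+\ln\rho)+\ln(K+1)$, and
$$\PP\{T_K>u\}\ge\frac{e^{-u'}(u')^{K-1}}{(K-1)!}=\Bigl(\frac{1+\ln\rho}{\rho}+o(1)\Bigr)^K .$$

For the lower bound, fix $s\in(1,\rho)$ and take $b$ from Lemma 7. Let $L\equiv D=(K-2b-1)/\beta$. The paced strategy has
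$$\ln(1/\Ps)\ge(s-1)K/\beta-O(1).$$
By Lemma 1(c) and (\ref{Zdet}) with $\alpha=\beta$, every queue-length strategy with capacity $K$ has
$$\ln(1/\Ps)\le\ln Z_K\le K\bigl(\ln(\rho/\beta)+1-1/\beta\bigr)+o(K).$$
Let $s\uparrow\rho$ and recall that $(\rho-1)/\beta=\ln\rho$. The difference of the two exponents tends to $\ln\beta-1+1/\beta>0$. \qed

Thus keeping the buffer as full as possible is not the way to avoid starvation. Informally, pages fetched at nearly the same time also expire at nearly the same time, and pacing prevents such bunching.

\medskip
{\it Corollary 1.} The lower bound of Theorem 3 remains true if at least one robot must always be active and the obsolescence time has an Erlang distribution. The number of robots and the Erlang distribution depend on $K$.

\medskip
Proof. Fix $K$, $b$ and $D$ as above. Let $L$ be Erlang with mean $D$, and let the paced strategy keep one robot active instead of none. Let both $N$ and the order of the Erlang distribution tend to infinity.

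Queue-length strategies still satisfy $\Ps\ge1/Z_K$, and $Z_K$ converges to its value for $L\equiv D$ by dominated convergence. For the paced strategy, couple the systems so that each obsolescence time tends to $D$ almost surely. Obtain the extra deliveries by thinning a fixed Poisson stream of rate $\rho$ with probability $1/N$.

A cycle of the limiting system contains finitely many events, and almost surely no two of them coincide. Hence, from some point of the sequence on, the cycle has the same length and the same idle time as in the limit. The geometric bound on the tail of the cycle is uniform along the sequence. So $\Ps$ converges by the renewal-reward theorem. \qed

The systems in Corollary 1 are instances of the model of \cite{adkns}.

\section{Numerical Example}

Table 1 evaluates the explicit bounds of Theorems 2 and 3. The value $\rho=3$ is close to the peak load $4.64\cdot0.657$ of the first example in \cite{adkns}. At this load, the best queue-length strategy can be more than $2.4$ times as expensive as the optimum, however large its buffer. With a common capacity $K$, the worst-case ratio grows exponentially in $K$, with a base between approximately $1.16$ and $1.43$.

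\begin{center}
Table 1: Bounds on the Price of Threshold Control\\ \vspace{2mm}
\begin{tabular}{|c|c|c|c|c|}
\hline
 & Pacing rate & Lower bound & \multicolumn{2}{c|}{Base of growth of $\Pi(\rho,K)$}\\
\cline{4-5}
$\rho$ & $\beta$ & for $\Pi_0(\rho)$ & lower bound & upper bound\\
\hline
2 & 1.44 & 2.26 & 1.06 & 1.18\\
3 & 1.82 & 2.44 & 1.16 & 1.43\\
10 & 3.91 & 3.09 & 1.86 & 3.03\\
100 & 21.50 & 4.83 & 8.29 & 17.84\\
\hline
\end{tabular}
\end{center}

\section{Conclusion}

We have compared threshold strategies with all strategies for a crawler with Poisson robots, exponential service and arbitrary obsolescence. If the capacity may be enlarged by the factor $\ln^+\rho+3$, the worst-case price of threshold control is $\ln^+\rho+O(1)$ without a charge for the response time, and it is of order $1+\rho$ with this charge. If the capacity is fixed, the price is bounded for $\rho\le1$ and exponential in the capacity for $\rho>1$.

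Some questions remain open. The constant $C$ given by our proofs is large, and we do not know whether the lower bound $(\rho-1)/(\beta-1)$ is the exact value of $\Pi_0(\rho)$. The exact base in Theorem 3 is also undetermined. The upper bounds are not proved for batch Markovian arrivals, for phase-type service, or when one robot must stay active. Nor do they cover the model of \cite{tlnc}, in which robots are switched one at a time.

\end{document}
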